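# Permutational Rademacher Chaos

Claude

*Autonomous unpublished manuscript*

### How Far Balanced Signs Can Be Replaced by Independent Ones

**Abstract.** Tolstikhin, Zhivotovskiy and Blanchard proved that the permutational Rademacher complexity of a class on $m$ points exceeds its Rademacher complexity by a factor of at most $1+O(m^{-1/2})$. We determine how far this comparison extends to polynomials of degree $d$ in the signs, which arise in transductive learning with losses on $d$-tuples. For $2\le d\le m$ the optimal factor has order $\min\{\sqrt m,\ \sqrt d+d^2/\sqrt m\}$. For harmonic (centered) polynomials, the two complexities are asymptotically equal for all classes if and only if $d=o(m^{1/4})$, although the known invariance principle for a single polynomial holds for $d=o(m^{1/2})$. Between these two scales the optimal factor in the reverse inequality is $\exp\Theta(d^{4/3}m^{-1/3})$. We also find the optimal additive error, and show that transductive desymmetrization fails already for pairs.

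**Keywords:** Transductive Learning, Rademacher Chaos, Sampling Without Replacement, Invariance Principle, Lower Bounds

## 1 Introduction

A random split of $m$ objects into equal training and test sets is a random vector of $m$ signs with zero sum. The *permutational Rademacher complexity* (PRC) of Tolstikhin, Zhivotovskiy and Blanchard [12] is the expected supremum of a class of linear forms in these signs. Their comparison theorem bounds it by $1+O(m^{-1/2})$ times the same supremum for independent signs, with no assumption on the class. Every bound on Rademacher averages thereby becomes a transductive bound.

Many quantities of interest are not linear in the split. In ranking and link prediction the loss is attached to pairs of objects, and in metric learning often to triples. For a loss on $d$-tuples, the gap between the test and training risks is a polynomial of degree $d$ in the signs. Its counterpart for independent signs is a Rademacher chaos, a standard tool for such problems [4]. We ask how far the comparison of [12] can be extended in this direction.

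**Previous work.** Besides the multiplicative bound, [12] proves an additive one of order $m^{-1/2}$ and shows that both orders are attained. The proof couples a sign vector with a nearest balanced vector. In higher degree, conditioning on balance always gives the factor $\sqrt{2m}$. We are not aware of an earlier comparison of suprema with sharp dependence on the degree.

For a single real polynomial much more is known. Following [7], Filmus and Mossel [8] proved that a harmonic polynomial of unit variance and degree $o(\sqrt m)$ has asymptotically the same distribution under both kinds of signs. They treat non-harmonic polynomials by interpolating between several slices of the cube. Braverman, Khot, Lifshitz and Minzer [3] reach the same range of degrees by coupling. These are $L_2$ arguments, and they do not control suprema over arbitrary classes.

For independent signs, Eskenazis and Ivanisvili [5] studied polynomials with values in any normed space. Our Lemma 6 is an analogue for balanced signs of their Markov inequality, whose scalar case is in [6].

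**Summary of our results.** We find the order of the optimal factor for all $m$ and $d$ (Theorem 2). It grows like $\sqrt d$ up to $d=m^{1/3}$, and then like $d^2/\sqrt m$ up to $d=m^{1/2}$, after which the conditioning bound is optimal. The upper bound replaces the coupling by signed interpolation along parabolas.

For harmonic classes the term $\sqrt d$ disappears, but an explicit example (Lemma 1) shows that the term $d^2/\sqrt m$ remains. The same example gives the optimal additive error (Theorem 3). A second example gives the optimal reverse inequality (Theorem 4). Together these results yield an invariance principle for suprema with the sharp threshold $m^{1/4}$. Section 4 applies them to transductive learning.

## 2 Notations

Throughout, $m=2n$. The letters $c,C$ denote positive absolute constants, and $u\asymp v$ means $cv\le u\le Cv$. We write $(a)_k=a(a-1)\cdots(a-k+1)$, and $T_d$ is the Chebyshev polynomial.

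A vector $x\in\{-1,1\}^m$ has *level* $j$ if it has $n+j$ plus signs. Let $\epsilon$ be uniform on the cube, let $J$ be its level, and let $\eta$ be uniform on level $0$. Polynomials on the cube are written in multilinear form. We consider finite classes, which loses nothing because the cube is finite.

**Definition 1.** For a class $\mathcal P$ of polynomials put $M(x)=\max_{P\in\mathcal P}|P(x)|$. Its *permutational* and *Rademacher chaos complexities* are
$$Q(\mathcal P)=\mathbb E M(\eta),\qquad R(\mathcal P)=\mathbb E M(\epsilon).$$
We also write $R_j(\mathcal P)=\mathbb E[M(\epsilon)\mid J=j]$, and omit $\mathcal P$ when no confusion can arise.

Equivalently, $M$ is the norm of one polynomial with coefficients in an arbitrary normed space. For linear forms, the known result reads as follows.

**Theorem 1 ([12, Theorem 3], with absolute values).** *If $\mathcal P=\{x\mapsto\frac2m\sum_i x_if(Z_i):f\in F\}$, then*
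$$Q\le\Big(1+\frac{2}{\sqrt{2\pi m}-2}\Big)R.$$
*If also $|f|\le B$ for all $f\in F$, then $|Q-R|\le 2B/\sqrt m$.*

**Definition 2.** A multilinear polynomial $P$ is *harmonic* if $\sum_i\partial P/\partial x_i=0$.

A linear form is harmonic when its coefficients sum to zero. Homogeneous parts of harmonic polynomials are harmonic. By a theorem of Dunkl, each function on level $0$ has exactly one harmonic extension. For $d\le n$, the harmonic polynomials of degree at most $d$ form a space of dimension $\binom md$. See [8, Theorem 3.6, Lemma 3.7, Corollary 3.9].

## 3 Comparison Results

Let $K(m,d)$ be the least $K$ such that $Q\le KR$ for all classes of degree at most $d$. Define $K_{\rm h}$ in the same way for harmonic classes, and $K_{\rm hh}$ for harmonic classes that are homogeneous of degree $d$.

**Theorem 2.** *The optimal factors satisfy*
$$K(m,d)-1\asymp\min\Big\{\sqrt m,\ \sqrt d+\frac{d^2}{\sqrt m}\Big\}\qquad(2\le d\le m),\tag{1}$$
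$$K_{\rm h}(m,d)-1\asymp\min\Big\{\sqrt m,\ \frac{d^2}{\sqrt m}\Big\}\qquad(1\le d\le m),\tag{2}$$
$$K_{\rm hh}(m,d)=\frac{\binom nd}{\mathbb E\binom{n-|J|}{d}},\qquad K_{\rm hh}(m,d)-1\asymp\frac d{\sqrt m}\qquad(1\le d\le n).\tag{3}$$

*Proof.* See Sects. 5.2–5.5. ∎

For $d=1$, formula (3) gives $(1-2^{-m}\binom mn)^{-1}$, the constant that occurs in the coupling and the example of [12]. By (1), a factor tending to one is impossible for general classes of any degree $d\ge2$. The term $d^2/\sqrt m$ comes from the following example.

**Lemma 1.** *For $1\le d\le m$ there is a class of odd harmonic polynomials of degree at most $d$, bounded by $1$ on the cube, such that $M=1$ on level $0$ and*
$$R\le\big(1+c\min\{\sqrt m,\ d^2/\sqrt m\}\big)^{-1}.$$

*Proof.* The class is indexed by perfect matchings of the coordinates. It is constructed in Sect. 5.4. ∎

Next we turn to the additive bound.

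**Theorem 3.** *If the polynomials in $\mathcal P$ have degree at most $d$ and are bounded by $1$ on the cube, then*
$$|Q-R|\le\min\{1,\ 4d^2/\sqrt m\}.$$
*For all $1\le d\le m$ this is optimal up to an absolute constant, even for harmonic classes.*

*Proof.* See Sect. 5.6. ∎

The multiplicative bound cannot be reversed in general, since $\sum_i x_i$ vanishes on level $0$ [12, Lemma 1]. For harmonic classes it can. Let $K_{\rm rev}(m,d)$ be the least $K$ such that $R\le KQ$ for all harmonic classes of degree at most $d$.

**Theorem 4.** *Let $d\ge1$, $128d^2\le m$ and $\tau=d^2/\sqrt m$. Then*
$$\log K_{\rm rev}(m,d)\asymp\min\{\tau,\ \tau^{2/3}\}.$$

*Proof.* See Sect. 5.7. ∎

The two directions therefore break down at the same degree, but one factor then grows polynomially in $\tau$ and the other as a stretched exponential. Combining (2) with Theorem 4 gives an invariance principle.

**Corollary 1.** *Let $d=d(m)$ and $m\to\infty$. Then $Q/R\to1$ for every sequence of nonzero harmonic classes of degree at most $d$ if and only if $d=o(m^{1/4})$.*

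Above the threshold, invariance also fails in distribution. If $d/m^{1/4}\to\infty$, the class of Lemma 1 has $M(\eta)=1$, while $M(\epsilon)\to0$ in probability. Thus the range $d=o(\sqrt m)$ of [8] does not extend to suprema.

## 4 Transductive Learning with Losses on Tuples

Let $F$ be a class of real loss functions on the $d$-element subsets of a finite population. Write $\bar f(S)$ for the mean of $f$ over the $d$-element subsets of $S$. For a set $\mathcal Z$ of even size $m\ge2d$, define the PRC of order $d$ by
$$\hat Q^{(d)}(F,\mathcal Z)=\mathbb E\sup_{f\in F}\big|\bar f(\mathcal Z^+)-\bar f(\mathcal Z^-)\big|,$$
where $\mathcal Z^\pm$ are the two halves determined by $\eta$. When $\mathcal Z$ is the population, this is the expected largest gap between the test and training risks. When $\mathcal Z$ is the training set, the learner can compute it.

Let $\mathcal G_F$ consist of the harmonic extensions of the functions $\eta\mapsto\bar f(\mathcal Z^+)-\bar f(\mathcal Z^-)$. For $d=1$, $R(\mathcal G_F)$ is the Rademacher complexity of the centered class.

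**Corollary 2.** *If $d\le m^{1/4}/12$, every class $F$ satisfies*
$$\big|\hat Q^{(d)}(F,\mathcal Z)-R(\mathcal G_F)\big|\le C\frac{d^2}{\sqrt m}\,R(\mathcal G_F).$$
*For every $d\le n$, some class of losses with values in $[0,1]$ satisfies*
$$\hat Q^{(d)}(F,\mathcal Z)\ge\big(1+c\min\{\sqrt m,\ d^2/\sqrt m\}\big)R(\mathcal G_F)>0 .$$

*Proof.* Put $z^A=\prod_{i\in A}(1+\eta_i)/2$. The functions $\eta\mapsto\bar f(\mathcal Z^+)$ form the span of the $z^A$ with $|A|=d$. For $|B|\le d$,
$$\sum_{A\supseteq B,\,|A|=d}z^A=\binom{n-|B|}{d-|B|}z^B.$$
So this span contains the restrictions of all polynomials of degree at most $d$. Its dimension is at most $\binom md$, hence it consists exactly of the restrictions of the harmonic ones.

The possible gaps $P(\eta)-P(-\eta)$ are therefore exactly the odd harmonic polynomials of degree at most $d$. The first claim follows from (2) and Theorem 4. For the second, use Lemma 1 and map the resulting losses into $[0,1]$ by a common affine transformation. ∎

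The symmetrization theorem of [12] states that, for $d=1$ and a random half $\mathcal Z'$ of $\mathcal Z$,
$$\tfrac12\,\mathbb E\hat Q^{(1)}(F,\mathcal Z')\le\hat Q^{(1)}(F,\mathcal Z)\le\mathbb E\hat Q^{(1)}(F,\mathcal Z').$$
Its lower bound has no analogue for pairs, because of a familiar property of regular graphs.

**Lemma 2.** *If $|\mathcal Z|=4s$ with $s\ge2$, there is a class of binary losses on pairs such that $\hat Q^{(2)}(F,\mathcal Z)=0$, while $\hat Q^{(2)}(F,\mathcal Z')=1$ for every half $\mathcal Z'$.*

*Proof.* Take the edge indicators of all $(s-1)$-regular graphs on $\mathcal Z$. Summing degrees shows that the two sides of any bisection of $\mathcal Z$ span equally many edges.

Now partition $\mathcal Z$ into any four sets $S_1,\dots,S_4$ of size $s$. Put cliques on $S_1$ and $S_4$, and join $S_2$ to $S_3$ by a complete bipartite graph minus a perfect matching. This graph is in the class, and it has $\bar f(S_1)=1$ and $\bar f(S_2)=0$. ∎

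Three comments delimit these results.

1. Absolute values are needed in (1). The polynomial $1-(\sum_i x_i)^2/m$ equals $1$ on level $0$ and has mean zero on the cube.

2. The rescaling in Corollary 2 may make both complexities very small. Its second part therefore limits multiplicative bounds only.

3. We do not treat unequal splits, or the reverse factor when $128d^2>m$. We also do not determine how small a class can be and still have the properties in Lemma 1.

## 5 Full Proofs

### 5.1 Auxiliary Lemmas

We have $\mathbb E|J|\le\sqrt m/2$ and
$$\mathbb P(J=j)\le\frac1{\sqrt m}\ \text{ for all } j,\qquad \mathbb P(J=j)\ge\frac{e^{-2j^2/n}}{2\sqrt n}\ \text{ for } |j|\le n/2.\tag{4}$$
These follow from the usual bounds on $\binom{2n}n$ and from $\binom{2n}{n+j}/\binom{2n}n\ge(1-|j|/n)^{|j|}$. In particular,
$$Q\le2\sqrt n\,R.\tag{5}$$

Let $\mathcal A_xP(a,b)$ be the mean of $P$ after flipping $a$ uniformly chosen plus signs and $b$ uniformly chosen minus signs of $x$. The next lemma is the symmetrization of Minsky and Papert [10], applied to a selection from the class.

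**Lemma 3.** *If $\deg P\le d$, then $\mathcal A_xP$ extends to a polynomial in $(a,b)$ of total degree at most $d$, depending linearly on $P$. For each $x$ on level $j$ select $P^x\in\pm\mathcal P$, and let $p$ be the average of $\mathcal A_xP^x$ over these $x$. Then*
$$|p(a,b)|\le R_{j-a+b}$$
*for all integers $0\le a\le n+j$ and $0\le b\le n-j$. If the selection is maximizing, meaning $P^x(x)=M(x)$, then $p(0,0)=R_j$.*

*Proof.* Expand $P$ in the indicators of the flips. A product of indicators of $r$ plus signs and $s$ minus signs has mean $(a)_r(b)_s/((n+j)_r(n-j)_s)$. For the inequality, use $|P^x|\le M$ and note that the flipped vector is uniform on its level when $x$ is uniform. ∎

The following lemma is due to Ehlich–Zeller and Rivlin–Cheney; see [11].

**Lemma 4.** *If $\deg q\le d$, $L\ge2d^2$ and $|q|\le1$ on $\{0,\dots,L\}$, then $|q|\le2$ and $|q'|\le4d^2/L$ on $[0,L]$.*

*Proof.* Let $H=\max_{[0,L]}|q|$. Markov's inequality [2] gives $|q'|\le2d^2H/L$. Hence $H\le1+d^2H/L\le1+H/2$. ∎

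**Lemma 5.** *Given $J$, let $V$ have law $\mathrm{Bin}(|J|,1/2)$. For $t>0$,*
$$\mathbb E\Big(1-\frac{|J|}t\Big)_+\ge\Big(1+\frac{10\sqrt m}t\Big)^{-1},\qquad \mathbb E\Big(1+\frac Vt\Big)^{-2}\le\Big(1+\frac{\sqrt m}{128(1+t)}\Big)^{-1}.$$

*Proof.* If $t\ge\sqrt m$, the first mean is at least $1-\sqrt m/(2t)\ge(1+\sqrt m/t)^{-1}$. Otherwise keep only the levels $|j|\le t/4$, of which there are at least $t/4$. By (4) they contribute at least
$$\frac34\cdot\frac t4\cdot\frac{e^{-1/4}}{2\sqrt n}\ge\frac t{10\sqrt m}.$$

Call the second mean $G$, and put $u=\sqrt m/(1+t)$. By (4),
$$\mathbb P(V=v)\le\frac2{\sqrt m}\sum_{a\ge v}\binom av2^{-a}=\frac4{\sqrt m}.$$
Since $\sum_{v\ge0}(1+v/t)^{-2}\le1+t$, we get $1/G\ge\max\{1,u/4\}\ge(u+8)/12$.

The Paley–Zygmund inequality gives $\mathbb P(|J|\ge\sqrt m/4)\ge3/16$, so $\mathbb P(V\ge\sqrt m/8)\ge3/32$. Therefore
$$1-G\ge\mathbb E\frac V{V+t}\ge\frac3{32}\cdot\frac u{u+8}.$$
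Multiplying the two estimates gives $1/G-1\ge u/128$. ∎

### 5.2 Proof of Theorem 2: General Classes

**Upper bound.** Take $p$ from Lemma 3 for a maximizing selection on level $0$. Then
$$p(0,0)=Q,\qquad |p(a,b)|\le R_{b-a}\quad(a,b\in\{0,\dots,n\}).$$
We will express $p(0,0)$ through values on many levels, with weights dominated by the law of $J$. Nonnegative weights cannot do this for all quadratics, because $(a-b)^2$ vanishes only on level $0$. We interpolate along parabolas. A related restriction of a symmetrized polynomial to a curve appears in [1].

Put
$$D=d+1,\qquad H=\min\big\{\sqrt{n/(4D)},\ n/D^2\big\},\qquad h=\lfloor H\rfloor,$$
and suppose first that $H\ge1$. For $r\in\{0,\dots,h-1\}$ define
$$q_r(t)=p\Big(\frac{t(t-r)}h,\ \frac{t(t-r+h)}h\Big).$$
This polynomial has degree at most $2d$, and $q_r(0)=Q$.

At a node $j=r+kh$ with $-D\le k<D$, the arguments of $p$ are $jk$ and $j(k+1)$. Both are integers in $[0,D^2h]\subseteq[0,n]$, since $j\ge0$ when $k\ge0$, and $j<0$ when $k\le-1$. Their difference is $j$, so $|q_r(j)|\le R_j$.

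Lagrange interpolation at these $2D$ nodes gives $Q=\sum_k\ell_k\,q_r(r+kh)$. With $\theta=r/h$,
$$|\ell_k|=\frac{\prod_{-D\le l<D,\ l\ne k}|l+\theta|}{(D+k)!\,(D-1-k)!}.$$
The factors with $l\in\{0,-1\}$ are at most $1$, and the others are at least $1$. The numerator is therefore at most
$$\prod_{l=1}^{D-1}(l+\theta)(l+1-\theta)\le\prod_{l=1}^{D-1}\big(l(l+1)+\tfrac14\big)\le e^{1/4}(D-1)!\,D!.$$
Writing $s=\max\{k,-1-k\}$, we obtain
$$|\ell_k|\le e^{1/4}\prod_{i=1}^{s}\frac{D-i}{D+i}\le e^{1/4}e^{-s(s+1)/D}.$$

The corresponding node satisfies $|j|\le(s+1)h\le Dh\le n/2$, and
$$\frac{2j^2}n\le\frac{(s+1)^2}{2D}\le\frac{s(s+1)}D+\frac14.$$
By (4), $|\ell_k|\le4\sqrt n\,\mathbb P(J=j)$. Different values of $r$ use disjoint sets of levels, so summing over $r$ gives $hQ\le4\sqrt n\,R$. Since $h\ge H/2$,
$$K(m,d)\le\frac{8\sqrt n}H=\max\Big\{16\sqrt{d+1},\ \frac{8(d+1)^2}{\sqrt n}\Big\}.$$
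If $H<1$, the same bound follows from (5). Taking the minimum with (5) proves the upper bound in (1).

**Lower bound.** The polynomial $P=1-(\sum_i x_i)^2/(3m)$ equals $1$ on level $0$ and has $\mathbb EP(\epsilon)^2\le2/3$. Hence $K\ge\sqrt{3/2}$ for $d\ge2$, and so $K-1\ge cK$.

Next we use the square of a Christoffel kernel. Put $k=\lfloor d/4\rfloor$, $x^A=\prod_{i\in A}x_i$, and
$$W(x)=\sum_{|A|\le2k}\mathbb E[\eta^A]\,x^A,\qquad \kappa=\sum_{|A|\le2k}(\mathbb E\eta^A)^2.$$
The polynomial $W$ is symmetric, so it equals $\mathbb EW(\eta)=\kappa$ everywhere on level $0$. Also $\mathbb EW(\epsilon)^2=\kappa$. Thus the class $\{W^2\}$ has degree at most $d$ and $Q/R=\kappa$.

Comparing coefficients in $\prod_i(1+z\eta_i)=(1-z^2)^n$ gives
$$\kappa=\sum_{l=0}^k\frac{\binom nl^2}{\binom{2n}{2l}}=\sum_{l=0}^k\binom{2l}l\frac{\binom{2n-2l}{n-l}}{\binom{2n}n}\ge\sum_{l=0}^k\binom{2l}l4^{-l}\ge1+\sum_{l=1}^k\frac1{2\sqrt l}\ge\frac{\sqrt d}2 .$$
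So $K-1\ge c\sqrt d$. The other term in (1) follows from Lemma 1, which is proved in Sect. 5.4. ∎

### 5.3 Proof of Theorem 2: Homogeneous Harmonic Classes

We start with a standard identity; compare the martingale argument of [8]. Let $P$ be harmonic and homogeneous of degree $k$. Flipping $x_i$ changes $P$ by $-2x_i\partial_iP(x)$. By Euler's identity and harmonicity, these changes sum over the plus signs of $x$ to
$$-\sum_i(1+x_i)\partial_iP(x)=-kP(x).$$
The same holds for the minus signs. Hence flipping a random one of the $s$ signs of a given kind multiplies $P$, on average, by $1-k/s$.

For a function $g$ on $\{0,\dots,d\}$, write $gP=\sum_kg(k)P_k$, where the $P_k$ are the homogeneous parts of $P$. Define
$$\lambda_a(k)=\prod_{l=0}^{a-1}\Big(1-\frac k{n-l}\Big)=\frac{(n-a)_k}{(n)_k},\qquad \mu_a(k)=\prod_{l=1}^a\Big(1-\frac k{n+l}\Big).$$
Apply the identity $a$ times, moving either away from level $0$ or towards it. Jensen's inequality gives, for every harmonic class,
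$$Q(\lambda_a\mathcal P)\le R_{\pm a}(\mathcal P),\qquad R_{\pm a}(\mu_a\mathcal P)\le Q(\mathcal P).\tag{6}$$
For a homogeneous class of degree $d$, it follows that $R\ge Q\,\mathbb E\lambda_{|J|}(d)$.

To show that equality can hold, let $\Phi$ be any multilinear polynomial in $n$ variables. Its *matching class* consists of the polynomials
$$x\mapsto\Phi(y),\qquad y_l=\frac{x_{\pi(2l-1)}-x_{\pi(2l)}}2,$$
over all permutations $\pi$ of $\{1,\dots,m\}$. These are multilinear and harmonic. We use two facts.

- If $x$ has level $j$, every $y$ lies in $\{0,\pm1\}^n$ and has at least $|j|$ zeros.
- If $x$ has level $0$, some $\pi$ gives $y=(1,\dots,1)$.

Take $\Phi(y)=\binom nd^{-1}\sum_{|A|=d}y^A$. Then $M\le\binom{n-|j|}d/\binom nd=\lambda_{|j|}(d)$ on level $j$, and $M=1$ on level $0$. This proves the formula in (3). Its order follows from Lemma 5, the inequality $V\le|J|$, and
$$(1-2da/n)_+\le\lambda_a(d)\le e^{-da/n}\le(1+da/m)^{-2}.\qquad∎$$

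### 5.4 Proof of Lemma 1

For $d=1$ use the class just constructed. For $d\ge2$, let $k$ be the largest even integer with $2(k-1)\le d$. Then $k\ge\max\{2,d/3\}$, and
$$L:=n\tan^2\frac\pi{2k}\le\frac{4n}{k^2}\le\frac{18m}{d^2}.$$
Define a shifted Fejér kernel by
$$\psi(t)=\frac{L\sin^2k\theta}{t+L},\qquad\text{where } t+L=(n+L)\sin^2\theta.$$
The function $\sin^2k\theta$ is a polynomial of degree $k$ in $\sin^2\theta$ with no constant term, so $\psi$ is a polynomial of degree $k-1$. The points $t=0$ and $t=n$ correspond to $\theta=\pi/(2k)$ and $\theta=\pi/2$. Therefore
$$\psi(0)=1,\qquad\psi(n)=0,\qquad 0\le\psi(t)\le(1+t/L)^{-1}\ \text{ on }[0,n].$$

Let $\Phi_0$ be the multilinear polynomial that equals $\psi(\#\{l:y_l=-1\})^2$ on $\{\pm1\}^n$. Its degree is at most $d$. At a point with $u$ zero coordinates, its value is the mean obtained by filling the zeros with independent signs. So for $y\in\{0,\pm1\}^n$ with $u$ zeros,
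$$0\le\Phi_0(y)\le G_u:=\mathbb E\big(1+\mathrm{Bin}(u,1/2)/L\big)^{-2}.$$

Put $\Phi(y)=\Phi_0(y)-\Phi_0(-y)$. This polynomial is odd, satisfies $|\Phi(y)|\le G_u$, and has $\Phi(1,\dots,1)=1$. Since $G_u$ decreases in $u$, its matching class has $M\le G_{|j|}\le1$ on level $j$, and $M=1$ on level $0$. Thus $R\le\mathbb E(1+V/L)^{-2}$. Lemma 5 completes the proof, because
$$\frac{\sqrt m}{1+L}\ge\frac1{19}\min\Big\{\sqrt m,\ \frac{d^2}{\sqrt m}\Big\}.\qquad∎$$

### 5.5 Proof of Theorem 2: Harmonic Classes

Lemma 1 gives the lower bound in (2). If $n<8d^2$, the upper bound follows from (5), so assume $n\ge8d^2$.

Let $\|g\|$ be the least constant such that $Q(g\mathcal P)\le\|g\|Q(\mathcal P)$ for all harmonic classes of degree at most $d$. This quantity is submultiplicative. It is also subadditive, including for pointwise convergent series. Write $\mathrm{id}(k)=k$ and $w=\lambda_1\mu_1$. By (6), $\|w\|\le1$.

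**Lemma 6.** *If $n\ge8d^2$, then $\|\mathrm{id}\|\le4d^2$.*

*Proof.* Start from $x$ on level $0$. Flip a random plus sign, and then a random one of the $n+1$ minus signs. The mean of $P$ becomes $wP(x)$. With probability $1/(n+1)$ we return to $x$, and otherwise we have exchanged a random pair of opposite signs. Rearranging gives
$$P(x)-\mathcal A_xP(1,1)=\frac{n+1}n(1-w)P(x)=\frac{\Lambda P(x)}{n^2},\qquad\Lambda(k):=k(m+1-k).$$

In Lemma 3, select $P^x\in\pm\mathcal P$ to maximize $\Lambda P^x(x)$. The polynomial $q(b)=p(b,b)$ is bounded by $Q(\mathcal P)$ on $\{0,\dots,n\}$, and $Q(\Lambda\mathcal P)=n^2(q(0)-q(1))$. Lemma 4 gives $\|\Lambda\|\le4d^2n$.

For $k\le d$,
$$k=\frac{m+1}2\Big(1-\sqrt{1-4\Lambda(k)/(m+1)^2}\Big).$$
The power series of $1-\sqrt{1-t}$ has nonnegative coefficients, and its sum is at most $t$ on $[0,1]$. Since $4\|\Lambda\|/(m+1)^2\le1/2$, we get $\|\mathrm{id}\|\le2\|\Lambda\|/(m+1)\le4d^2$. ∎

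For $s\ge n/2$, Lemma 6 and the triangle inequality give
$$Q\big((1-\mathrm{id}/s)\mathcal P\big)\ge(1-8d^2/n)\,Q(\mathcal P).$$
Apply this to each factor of $\lambda_{|j|}$ in (6). For $|j|\le n/2$ we obtain
$$R_j\ge(1-8d^2|j|/n)_+\,Q.$$
For larger $|j|$ the right side is zero. Lemma 5 with $t=n/(8d^2)$ now gives $K_{\rm h}\le1+160d^2/\sqrt m$. ∎

### 5.6 Proof of Theorem 3

Optimality follows from Lemma 1. The bound $|Q-R|\le1$ is trivial and covers the case $n<2d^2$. So assume $n\ge2d^2$, and let $j\ge0$.

Take a maximizing selection on level $0$. The polynomial $b\mapsto p(0,b)$ is bounded by $1$ on $\{0,\dots,n\}$, equals $Q$ at $0$, and is at most $R_j$ at $j$. By Lemma 4, $Q-R_j\le4d^2j/n$.

A maximizing selection on level $j$, with the polynomial $a\mapsto p(a,0)$, likewise gives $R_j-Q\le4d^2j/n$. Negative levels are symmetric. Hence
$$|Q-R|\le\frac{4d^2}n\,\mathbb E|J|\le\frac{4d^2}{\sqrt m}.\qquad∎$$

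### 5.7 Proof of Theorem 4

Here $d^2\le n/64$. We use Chebyshev's inequality [2]: a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $|T_d|$ outside this interval. We also use
$$1+d^2t\le T_d(1+t)\le e^{d\sqrt{2t}}\quad(t\ge0),\qquad T_d(1+t)\ge\tfrac12e^{d\sqrt t}\quad(0\le t\le1/20).$$

**Upper bound for $\tau\le1$.** Expand each factor of $1/\mu_a$ in a geometric series. By (6) and Lemma 6,
$$R_{\pm a}\le\|1/\mu_a\|\,Q\le(1-4d^2/n)^{-a}Q\le e^{8d^2a/n}Q.\tag{7}$$
The variable $X=2|J|/\sqrt m$ is subgaussian uniformly in $m$. Hence $K_{\rm rev}\le\mathbb Ee^{8\tau X}\le1+C\tau$.

**Upper bound for $\tau\ge1$.** Let $x$ have level $a$, where $0\le a\le n/2$. If $P$ is harmonic and homogeneous of degree $k\le d$, the identity of Sect. 5.3 gives
$$\mathcal A_xP(0,b)=\frac{(n-a-b)_k}{(n-a)_k}P(x)\qquad(b=0,\dots,n-a).$$
Both sides have degree at most $d\le n-a$ in $b$, so they also agree at $b=-a$. By linearity, $\mathcal A_x(\lambda_aP)(0,-a)=P(x)$ for every $P\in\pm\mathcal P$.

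Take a maximizing selection on level $a$, and let $q(b)$ be the average of $\mathcal A_x(\lambda_aP^x)(a+b,b)$. Then $q(-a)=R_a$, while Lemma 3 gives $|q|\le Q(\lambda_a\mathcal P)$ on $\{0,\dots,n-a\}$. By Lemma 4 and Chebyshev's inequality,
$$R_a\le2\,T_d\Big(1+\frac{2a}{n-a}\Big)\|\lambda_a\|\,Q\le2e^{3d\sqrt{a/n}}\,\|\lambda_a\|\,Q.$$

To bound $\|\lambda_a\|$, put $n_l=n$ for even $l$ and $n_l=n+1$ for odd $l$. The product $\prod_{l<a}(1-k/n_l)$ is a power of $w$ times at most one factor $1-k/n$, so its norm is at most $2$. Each quotient
$$\frac{1-k/(n-l)}{1-k/n_l}=1-\Big(\frac1{n-l}-\frac1{n_l}\Big)\frac k{1-k/n_l}\qquad(l<a)$$
has norm at most $1+(2a/n^2)\cdot8d^2$, by Lemma 6. Hence
$$\|\lambda_a\|\le2e^{16d^2a^2/n^2}\le2e^{a^2/(4n)}.$$

Negative levels are symmetric. For $a>n/2$, the factor in (7) is at most $e^{a/8}\le e^{a^2/(4n)}$. So for every $j$,
$$R_j\le4\exp\Big(3d\sqrt{|j|/n}+\frac{j^2}{4n}\Big)Q\le4\exp\Big(C\tau^{2/3}+\frac{j^2}{2n}\Big)Q,$$
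where the last step is Young's inequality. Since $\mathbb Ee^{J^2/(2n)}\le\sqrt2$, we conclude that $\log K_{\rm rev}\le C\tau^{2/3}$.

**Lower bound.** Fix $x$ on a level $a$ with $1\le a\le n/2$. Let $I_+$ and $I_-$ be the positions of its plus and minus signs. Put
$$\varphi(t)=T_d\Big(1+\frac2n\Big(\frac a{20}-t\Big)\Big),\qquad H_a=\varphi(0)=T_d\Big(1+\frac a{10n}\Big).$$
Let $\Phi$ be the multilinear polynomial that equals $\varphi(\#\{l:y_l=-1\})$ on $\{\pm1\}^{I_-}$. For a uniformly random injection $\sigma:I_-\to I_+$, define
$$P^x(z)=\mathbb E_\sigma\,\Phi\Big(\Big(\frac{z_{\sigma(l)}-z_l}2\Big)_{l\in I_-}\Big).$$
This polynomial is harmonic, has degree at most $d$, and satisfies $P^x(x)=H_a$.

We now bound it at a point $z$ of level $0$. Let $Y_l$ be $z_{\sigma(l)}$ or $-z_l$, according to independent fair coins. By multilinearity, $P^x(z)=\mathbb E\varphi(N)$, where $N=\#\{l:Y_l=-1\}\le n$.

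At least $a$ of the $n+a$ entries of $z$ in $I_+$ are negative. Given the coins, the selected entries $z_{\sigma(l)}$ are a sample without replacement from these $n+a$ entries. By [9, Theorem 4], the mean of a convex function of a sample sum can only increase under sampling with replacement. Counting only these selected entries in $N$, we get
$$\mathbb Ee^{-N}\le\Big(1-\frac{(1-e^{-1})a}{2(n+a)}\Big)^{n-a}\le e^{-a/10}.$$
Thus $\mathbb P(N<a/20)\le\delta:=e^{-a/20}$. We have $|\varphi|\le1$ on $[a/20,n]$ and $|\varphi|\le H_a$ on $[0,a/20]$. Therefore $|P^x(z)|\le1+\delta(H_a-1)$.

Divide each $P^x$ by this bound, collect the resulting polynomials over all such $x$, and add the constant $1$. This class has $Q=1$ and $M\ge1$ everywhere. Moreover $\delta H_a\le\exp(\sqrt{a/320}-a/20)\le2$ and $1-\delta\ge1/21$. So on level $a$,
$$M-1\ge\frac{(1-\delta)(H_a-1)}{1+\delta(H_a-1)}\ge\frac{H_a-1}{63}.$$

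For $1\le s\le\sqrt n/4$, the bound (4) gives $\mathbb P(s\sqrt n\le J\le2s\sqrt n)\ge e^{-8s^2}/4$. Consequently
$$K_{\rm rev}-1\ge c\,e^{-8s^2}\Big(T_d\Big(1+\frac s{10\sqrt n}\Big)-1\Big).$$

The choice $s=1$ gives $K_{\rm rev}\ge1+c\tau$, which suffices when $\tau$ is bounded by an absolute constant. For larger $\tau$ take $s=\tau^{1/3}/100$, which is admissible because $\tau\le\sqrt n$. Then
$$T_d\Big(1+\frac s{10\sqrt n}\Big)\ge\tfrac12e^{\sqrt{\tau s/10}}\ge\tfrac12e^{0.03\,\tau^{2/3}},\qquad 8s^2\le0.001\,\tau^{2/3}.$$
Hence $\log K_{\rm rev}\ge c\tau^{2/3}$. ∎
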